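# Ex Post Equilibria for Group Testing with Selfish Agents under Binary, Capped and Quantitative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group testing game of Chionas, Kowalski and Krysta, $k$ out of $n$ agents are active. Each active agent may join or leave any query, and wants the feedback to prove as early as possible that it is active. Feedback that no hidden set can explain proves nothing. We construct *ex post* equilibria for this game: no agent gains by deviating, even if it knows the entire hidden set.

Suppose that the feedback is a nondecreasing function of the number of active agents in the query, and that it separates the counts $0,1,\dots,\alpha$ for some $\alpha\ge1$. We give a deterministic ex post equilibrium that does not know $k$ and has maximum revealing time
$$O\!\left(\frac{k\log(2n/k)}{\log(1+\min\{\alpha,k\})}\right).$$
For binary, capped and quantitative feedback and $k\le n/2$, this matches the lower bound for obedient agents, so the price of stability is bounded by an absolute constant. For binary feedback we obtain $\log\binom nk+5k$ rounds, with an equilibrium that is also group strategyproof. Monotonicity cannot be dropped: under parity feedback with no restriction on $k$, every ex post equilibrium needs $n$ rounds, whereas obedient agents need $O(k\log(2n/k))$.

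## 1 Introduction

*Combinatorial Group Testing (CGT)* asks for a hidden $k$-subset of an $n$-element universe, given feedback on its intersections with chosen queries. Two kinds of feedback are standard. The binary test of Dorfman [1943] tells whether the intersection is empty. The quantitative test, or spring scale, returns its size and saves a logarithmic factor, see Erdős and Rényi [1963], Lindström [1965], Cantor and Mills [1966]. Capped feedback, which returns the size up to a limit $\alpha$, interpolates between them, see Kowalski and Pajak [2021].

Chionas et al. [2023b] turned CGT into a game in which every hidden element decides whether to take part in each query and wants to be revealed early. The basic question is how much this selfishness slows the search. We show that under all three kinds of feedback it costs at most a constant factor. This holds even if the algorithm does not know $k$ while the deviating agent knows the whole hidden set.

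**Closest related work.** The solution concept of Chionas et al. [2023b] is *Adversarial Equilibrium (AE)*, introduced for contention resolution by Chionas et al. [2023a]. It assumes that an agent rejects any deviation that hurts it on even one hidden set. Their feedback reports silence, a collision, or the id of a lone participant. For known $k$ they give an AE with revealing time $O(k\log(2n/k))$ and price of stability $O(\log k)$, and they adapt it to contention resolution without ids. For unknown $k$ they obtain $O(n^{k-1})$ and state a lower bound of $\Omega(n)$. Their open problems include simpler feedback, full quantitative feedback, and agents that are less risk averse. We address these three problems together. Our results concern feedback that depends only on a count, and do not cover feedback that returns ids.

Randomized equilibria for selfish contention resolution go back to Fiat et al. [2007]. Fadel and Segal [2009] studied the communication overhead of ex post incentives when payments are available. Here the only available incentive is time.

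We use several classical algorithmic ideas: the tree search of Capetanakis [1979] and Hayes [1978], the binary splitting of Hwang [1972], and the simultaneous halving of many sets by a detecting matrix, as in Bshouty [2009].

| Feedback on $x$ participants | Obedient agents | Ex post equilibrium, unknown $k$ |
|---|---|---|
| binary, $\min\{x,1\}$ | at least $\log\binom nk$ | at most $\log\binom nk+5k$, Thm. 4.1 |
| capped, $\min\{x,\alpha\}$ | $\Theta\big(\frac{k\log(n/k)}{\log(1+\min\{\alpha,k\})}\big)$ | same order, Thm. 3.1 |
| quantitative, $x$ | $\Theta\big(\frac{k\log(n/k)}{\log(1+k)}\big)$ | same order, Thm. 3.1 |
| nondecreasing, $O(1)$ values, separates $0$ and $1$ | $\Theta(k\log(n/k))$ | same order, Thm. 3.1 |
| parity, $x \bmod 2$ | $\Theta(k\log(n/k))$ | at least $n$, Thm. 4.2 |

Table 1: Maximum revealing time for $1\le k\le n/2$. Unknown $k$ means that hidden sets of all sizes are possible. Logarithms are to base 2.

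**Technical contributions.** The main difficulty is to keep the logarithmic saving of coin weighing. That saving comes from decoding many agents from the same few answers, so one agent who changes a count by one can disturb the decoding of all of them. The algorithm also cannot withhold its conclusions until they are checked, because an agent is revealed as soon as the answers imply that it is active.

We combine three ideas. First, we arrange the weighings so that the parities of their answers are predictable. A deviator must then tell one consistent lie or contradict the history. Second, most of the search uses queries that cannot reveal anyone. Third, the final queries follow a timetable that serves fuller sets first. An agent who pretends to be elsewhere makes its own set look emptier, and is served later.

**Extensions.** Section 4 treats feedback of a single bit. For binary tests we obtain price of stability $1+o(1)$ as $n/k\to\infty$, even against coalitions. For parity tests with unknown $k$, we obtain a separation between obedient and selfish agents that is exponential for fixed $k$.

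## 2 The Model and the Preliminaries

The agents form the universe $[n]=\{0,\dots,n-1\}$. The hidden set $K$ of *active* agents has size $k$ and belongs to a publicly known family
$$\mathcal F=\{X\subseteq[n]:k_0\le |X|\le k_1\}.$$
Known $k$ corresponds to $k_0=k_1$, and unknown $k$ to $k_0=0$, $k_1=n$. We write $X-i+j$ for $(X\setminus\{i\})\cup\{j\}$.

A round in which $x$ active agents take part has the public answer $g(x)$. The feedback $g$ is *monotone* if it is nondecreasing. A monotone feedback has *resolution* $\alpha$, where $1\le\alpha\le n$, if $g(0)<g(1)<\dots<g(\alpha)$. The answer $g(|Q\cap K|)$ then determines $|Q\cap K|$ whenever this count is below $\alpha$ or $|Q|\le\alpha$. The capped feedback $\min\{x,\alpha\}$ is binary for $\alpha=1$ and quantitative for $\alpha=n$.

A deterministic algorithm maps each history of answers to the next query. An *idle* round has the empty query. In the *honest run* on $K$, an active agent takes part exactly when it belongs to the query. A set $X\in\mathcal F$ is *compatible* with a history if the honest run on $X$ produces that history. A history is *valid* if some set is compatible with it.

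**Definition 1** (Revealing time, after Chionas et al. [2023b]). *Agent $i$ is* revealed *by a history if the history is valid and all compatible sets contain $i$. We write $T_i(K)$ for the first round in which this happens in the honest run on $K$.*

An algorithm is *correct* if $T_i(K)$ is finite whenever $i\in K\in\mathcal F$. Its *maximum revealing time* for size $k$ is the largest $T_i(K)$ with $i\in K$ and $|K|=k$. An agent that lies in no compatible set is *excluded*, and cannot be revealed later.

Once all their members are revealed, distinct $k$-sets have distinct histories. So if $g$ takes $q$ values on $\{0,\dots,k\}$, every correct algorithm has maximum revealing time at least
$$\log\tbinom nk\big/\log q. \tag{1}$$

### 2.1 Equilibria

A deviating active agent chooses freely whether to take part in each round. The other agents follow the algorithm on the resulting history, and compatibility still refers to honest runs. The deviator's revealing time is the first round in which it is revealed, or infinity if there is none.

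An invalid history reveals nobody. This convention takes the place of the grim trigger in Chionas et al. [2023b]. A deviator who has been revealed keeps its revealing time even if the history later becomes invalid.

**Definition 2.** *A correct algorithm is an* ex post equilibrium (EPE) *if, for all $i\in K\in\mathcal F$, no deviation by $i$ alone reveals it before round $T_i(K)$. It is* group strategyproof *if every joint deviation of active agents that lowers one deviator's revealing time raises another deviator's. Deviations may depend on $K$.*

An EPE is a Bayesian Nash equilibrium for every prior on $\mathcal F$ and all utilities that decrease with revealing time. It is also an AE, which only requires that a deviating strategy that helps on some hidden set must hurt on another. The *price of stability* is the best maximum revealing time of an EPE divided by that of any correct algorithm.

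The following observation shows why quantitative feedback calls for a concept stronger than AE.

**Lemma 1.** *Under quantitative feedback with known $k$, every correct algorithm is an AE.*

*Proof.* Suppose that a strategy of $i$ helps on some hidden set. Let $\phi$ be the history at which it first deviates on that set, and let $Q$ be the next query. Agent $i$ is not revealed by $\phi$. Assume that it joins $Q$; leaving is symmetric.

Among the sets that contain $i$ and are compatible with $\phi$, choose $K$ to minimize $T_i(K)$ and, subject to that, to maximize $|Q\cap K|$. If the deviator is revealed on $K$ in round $t$, its history is the honest history of another such set $X$, with $|Q\cap X|=|Q\cap K|+1$. Hence $t=T_i(X)>T_i(K)$. $\square$

### 2.2 Preliminaries

Put
$$B(k)=\frac{k\log(2n/k)}{\log(1+\min\{\alpha,k\})}.$$
Replacing $k$ by $j\le k$ changes each logarithm by a factor of at most $1+\log(k/j)$. Therefore
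$$B(j)=O(B(k))\qquad\text{for }1\le j\le k\le n. \tag{2}$$
Also, $B(k)/k$ is nonincreasing. All implied constants in the proofs are absolute.

**The search tree.** The root is $[n]$. A node of size $s\ge2$ is an interval whose children are its first $\lceil s/2\rceil$ and its last $\lfloor s/2\rfloor$ elements.

**Lemma 2.** *For an integer $h\ge1$, the number of nodes containing at least $h$ elements of a given $k$-set is $O((k/h)\log(2n/k))$.*

*Proof.* There are none if $k<h$. Otherwise depth $d$ has at most $\min\{2^d,k/h\}$ of them, and none if $2^d>2n/h$. Sum over $d$. $\square$

The next lemma is an exchange argument of the usual kind for nested constraints.

**Lemma 3.** *Consider constraints $\ell_v\le|Y\cap v|\le u_v$ on some nodes $v$, and suppose that they have a solution $Y$. Let $X\not\ni i$ satisfy the lower bounds at nodes containing $i$ and the upper bounds at nodes not containing $i$. Then some solution avoids $i$.*

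*Proof.* Assume that $Y-i$ is not a solution. Then $i\in Y$, and there is a lowest node $v\ni i$ with $|Y\cap v|=\ell_v$. The set $X$ has more elements in $v$ than $Y-i$ has. Walk down from $v$, always choosing a child with the same property, until a leaf $j$ is reached. Then $j\in X\setminus Y$.

We claim that $Y-i+j$ is a solution. A node containing $i$ but not $j$ lies strictly below $v$, so its lower bound has slack. A node containing $j$ but not $i$ lies on the walk, so its new count is at most that of $X$. All other counts are unchanged. $\square$

**Detecting matrices.** Bounds of the following type are known, see Grebinski and Kucherov [2000]. We prove the signed form that we need.

**Lemma 4.** *For $1\le r\le w$ there is a $\pm1$ matrix with $r$ columns and $O(\min\{r,\ r\log(2w/r)/\log(r+1)\})$ rows that is injective on nonnegative integer vectors of sum at most $w$.*

*Proof.* A nonsingular $\pm1$ matrix gives the first bound. For the second, the number of possible differences with exactly $u$ nonzero entries is at most $\binom ru2^u\binom{2w}u\le(2ew/u)^{2u}$. By Erdős [1945], a uniformly random sign vector is orthogonal to a given such difference with probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le(u+1)^{-1/2}$.

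Take at least $\max_{1\le u\le r}4u\log(8w/u)/\log(u+1)$ random rows. The union bound over all differences is then at most $\sum_{u=1}^r2^{-u}<1$. As in (2), this maximum is within a constant factor of its value at $u=r$. $\square$

### 2.3 Binary tree search

Let $g$ be monotone with resolution $\alpha$, and let $h\ge1$ satisfy $2h-1\le\alpha$. Procedure `Tree`$(h)$ queries nodes in depth-first order, starting at the root. It *expands* a node $v$, that is, visits both children, if the answer is at least $g(h)$ and $|v|\ge2h$. Otherwise $v$ is *terminal*. The answer at a terminal node determines its count.

**Lemma 5.** *If a lone deviator $i$ is revealed in round $t$ of* `Tree`$(h)$*, then the honest run reveals $i$ during* `Tree`$(h)$*, and by round $t$.*

*Proof.* Take $t$ minimal. Once a terminal node containing $i$ has been queried, its members remain interchangeable, so $i$ is revealed exactly if the count of that node equals its size. Hence every node containing $i$ that was queried before round $t$ was expanded.

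The deviator can only lower the answers at nodes containing it, and only raise the other answers. This has two consequences for the nodes queried up to round $t$.

- No node expanded by the honest run has been cut off before round $t$. So a node queried in both runs is queried no later in the honest run.
- A node queried only in the deviating run lies below a node $u\not\ni i$ that is queried in both runs and is terminal in the honest run.

Suppose that some $X\not\ni i$ is compatible with the answers of the honest `Tree`$(h)$ up to round $t$. For each node $u$ as above, replace $X\cap u$ by $K\cap u$. This preserves $|X|$ and those answers. Now $X$ gives the true answer at every node queried in the deviating run up to round $t$.

Each reported answer confines a count to an interval, and so does $\mathcal F$ at the root. By monotonicity, $X$ satisfies the hypothesis of Lemma 3 for these constraints. So some set compatible with the deviating history avoids $i$, a contradiction. $\square$

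By Lemmas 2 and 5, `Tree`$(1)$ is an EPE with maximum revealing time $O(k\log(2n/k))$.

## 3 Efficient equilibrium for monotone feedback

The algorithm is called `Fullest_First`. If $\alpha$ is below a sufficiently large absolute constant, it runs `Tree`$(1)$. Otherwise it uses the parameters
$$L=2\Big\lfloor\frac{\log\alpha}{200}\Big\rfloor,\qquad H=\lceil\alpha^{1/20}\rceil,\qquad G=\lceil\alpha^{1/4}\rceil,\qquad A=\lceil\alpha^{1/2}\rceil,$$
and the nondecreasing function $\tau(k)=\lceil C\max_{j\le k}B(j)\rceil=\Theta(B(k))$. The constants $b$, $C$ and $C'$ are chosen sufficiently large, in this order, and $a=5b$. Rounds with no assigned query are idle.

**Cells and weighings.** The algorithm maintains disjoint *cells*. Each cell has a *recorded count*, which is its number of active agents according to the history. Cells of count zero are discarded.

A *weighing* takes cells $E_1,\dots,E_r$ with counts $c_j\ge1$ and $\sum_jc_j<\alpha$, each partitioned into nonempty parts $S_j$ and $R_j$. For $\sigma\in\{\pm1\}^r$ let
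$$Q(\sigma)=\bigcup_{\sigma_j=1}S_j\ \cup\bigcup_{\sigma_j=-1}R_j .$$
The weighing queries $\bigcup_jE_j$, then $Q(-\mathbf 1)$, then $Q(\mathbf 1)$. Finally it queries $Q(\sigma)$ for every row $\sigma$ of the matrix of Lemma 4, with $w=\min\{\sum_jc_j,\ 1+\sum_j|S_j|\}$.

If $S_j$ has count $x_j$, then $Q(\sigma)$ has count $\langle\sigma,x\rangle+\sum_{\sigma_j=-1}c_j$. So the weighing determines the counts of all parts.

**Phase 1: tree search.** Run `Tree`$(L/2)$. Its terminal nodes are the initial cells. Let $m$ be their total recorded count, and stop if $m=0$.

**Phase 2: halving.** A node of size $s$ and count $c$ is *dense* if $s<L$ and $c\ge2^{\lfloor\log s\rfloor-1}$. A dense node satisfies $s<4c$.

For $d=0,1,\dots$, split every non-dense cell of depth $d$ into its children. One such cell of largest count is weighed alone. The others are weighed in batches of $\lfloor\alpha/L\rfloor$ cells, the last batch possibly smaller. A non-dense cell has count below $L/2$, so these weighings are allowed. At the end all cells are dense, and none has a dense proper ancestor.

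**Phase 3 when $m<A$.** Order the cells by decreasing count, breaking ties from left to right. The members of a cell $E$ of count $c$ are queried one at a time, from left to right, immediately after round
$$t(E)=C'\tau(m-c+1)+8\big(L-2^{\lfloor\log c\rfloor}\big)+(\text{total size of the cells preceding }E). \tag{3}$$

**Phase 3 when $m\ge A$.** Take the maximal nodes of recorded count below $A$, and call those of positive count *districts*. For $1\le c<L$, the *job* $(c,D)$ consists of the cells of count $c$ in district $D$. Order the jobs by decreasing $c$, and then from left to right. Each job is handled by procedure `Resolve`, starting immediately after round $\lceil t(c,D)\rceil$, where
$$
\begin{aligned}
t(c,D)={}&\Big(2-\frac cL\Big)\tau(m-c+1)+\frac aL\,(\text{total count of the preceding jobs})\\
&+G\cdot(\text{number of districts to the left of }D).
\end{aligned} \tag{4}
$$

**Procedure `Resolve`.** Let $W<A$ be the total count of the job. A *hole* is an inactive member of a cell, so the recorded number of holes is size minus count. To *peel* a cell is to split off its first member as the part $S_j$ of a weighing. The rest continues as the cell. Cells with no holes or with count zero are dropped.

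*Step 1.* Repeatedly peel, in one weighing, all cells with at least two holes. When none is left, idle until the step has lasted $\lceil b(W/L+LH)\rceil$ rounds. Every remaining cell now has exactly one hole.

*Step 2.* For each size $s$, group the cells of that size into *rows* of $L$ cells, the last row possibly shorter. Each of these rows starts with the label $(s)$.

There is one *task* for every label $\pi=(s,e_1,\dots,e_p)$ of nonnegative integers with $2\le s<L$, $0\le p<s$ and $\sum_je_j\le L$. Tasks are executed in depth-first order: a label precedes its extensions, and among siblings the larger last entry comes first. Task $\pi$ treats the rows whose current label is $\pi$, as follows.

1. Idle for $H$ rounds.
2. If $p\ge1$, peel all remaining cells of these rows in one weighing.
3. If $p<s-1$, *probe* each row. That is, query the set of first members of its remaining cells, and then the set of all other members of those cells. Append to the row's label the number of holes among the first members.

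A row with no remaining cells appends zeros, so each row passes through exactly $s$ tasks. Task $\pi$ is allotted the duration
$$b\,(n_\pi/L+H), \tag{5}$$
where $n_\pi$ is the original number of cells in its rows. Cumulative starting times are rounded up.

**Theorem 3.1.** *Let $g$ be a monotone feedback of resolution $\alpha\ge1$. Algorithm* `Fullest_First` *does not use $k$, $k_0$ or $k_1$. For every choice of $k_0\le k_1$ it is an ex post equilibrium, and its maximum revealing time on hidden sets of size $k\ge1$ is*
$$O\!\left(\frac{k\log(2n/k)}{\log(1+\min\{\alpha,k\})}\right).$$

The proof is in Section 5. Comparing with (1) gives the following.

**Corollary 3.2.** *Let $1\le k\le n/2$, known or unknown. For the feedback $\min\{x,\alpha\}$, the price of stability is bounded by a constant independent of $n$, $k$ and $\alpha$. For any monotone feedback with $g(0)\ne g(1)$ and at most $q$ values, it is $O(\log q)$.*

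## 4 Equilibria for one-bit feedback

### 4.1 Binary feedback and coalitions

Algorithm `Scan` is binary splitting with a timetable. Put $\beta_j=\sum_{l=1}^j(1+\lceil\log(n/l)\rceil)$, with $\beta_0=0$.

Stage $j$ starts just after the agent found in stage $j-1$, or at agent $0$ if $j=1$. It queries consecutive blocks of $\lceil n/j\rceil$ agents, truncated at the end of $[n]$, until one is positive. The block starting at $x$ is queried in round
$$\beta_{j-1}+\lfloor jx/n\rfloor+1 .$$
If no block is positive, the algorithm stops. Otherwise it repeatedly queries the left half of the positive block, keeping that half if it is positive and the right half if not. The last remaining agent is *found*.

Different blocks of a stage receive different rounds. If stage $j$ finds $i$, it ends by round $\beta_j+\lfloor ji/n\rfloor$, which is before the next stage begins.

**Theorem 4.1.** *Under binary feedback,* `Scan` *is group strategyproof for every choice of $k_0\le k_1$. Its maximum revealing time is at most $k\log(n/k)+5k\le\log\binom nk+5k$.*

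*Proof.* In the honest run, the $j$-th smallest active agent $i$ is found in stage $j$. Hence
$$T_i(K)\le\beta_j+\lfloor ji/n\rfloor. \tag{6}$$
This is at most $3k+\log(n^k/k!)\le k\log(n/k)+5k$.

Suppose that a coalition deviates and its member $i$, the $j$-th smallest active agent, is first revealed in round $t$. Let $U$ be the set of agents that have been in no negative query by then. An active agent outside $U$ must be a deviator. It is excluded by a valid history, so it is revealed neither earlier nor later, and it loses. We may therefore assume $K\subseteq U$, and we show that $t\ge T_i(K)$.

The compatible sets are the members of $\mathcal F$ that lie in $U$, contain all found agents, and meet the block currently being halved, if there is one. Such a block has at least two members. If $|U|=k_0$, then $U=K$ is compatible and the history is honest. If $|U|>k_0$, then every agent not yet found is avoided by some compatible set. In that case $i$ is found in round $t$, say in stage $j'$.

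All active agents smaller than $i$ have been found, so $j'\ge j$. If $j'=j$, all found agents are active, so $K$ is compatible and the history is honest. If $j'>j$, the positive block of stage $j'$ starts at some $x>i-n/j'$. Then
$$t\ge\beta_{j'-1}+\lfloor j'i/n\rfloor\ge\beta_j+\lfloor ji/n\rfloor\ge T_i(K)$$
by (6). $\square$

### 4.2 A lower bound for parity feedback

**Theorem 4.2.** *Let $g(x)=x\bmod2$, and let $\mathcal F$ contain all subsets of $[n]$. Some correct algorithm has maximum revealing time $O(k\log(2n/k))$ for every $k\ge1$. Every ex post equilibrium has maximum revealing time at least $n$ for every $k\ge1$.*

*Proof.* A random parity query separates two given sets with probability $1/2$. By the union bound, some $O(j\log(2n/j))$ queries distinguish all sets of size at most $j$. Ask them for $j=1,2,4,\dots$, capping $j$ at $n$. Each time, query separately the members of the decoded set, if there is one. All active agents are revealed as soon as $j\ge k$.

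A deviator who knows $K$ can produce any sequence of answers. So in an EPE, $T_i(K)$ is the same for all $K\ni i$. After fewer than $n$ rounds on $K=[n]$, the compatible sets form an affine space of positive dimension over $\mathbb F_2$, so some agent is not revealed. Hence some $i$ has $T_i([n])\ge n$, and the same bound holds on every $k$-set containing $i$. $\square$

## 5 Analysis of Algorithm `Fullest_First` – Proof of Theorem 3.1

Section 2.3 settles bounded $\alpha$, so assume that $\alpha$ is large.

After Phase 1, and after each weighing of Phase 2, the sets compatible with a valid history are exactly those that have the recorded count in each cell and no other elements. They all have size $m$, so the bounds $k_0,k_1$ play no further role. Members of a cell are interchangeable, and queries confined to some cells say nothing about the others.

Fix $K$ and a lone deviator $i\in K$. The *excess* of a set with a recorded count is that count minus the number of its members in $K-i$.

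### 5.1 Weighings

**Lemma 6.** *Suppose that every cell of a weighing has excess $0$ or $1$. As long as the history stays valid, one of the following holds.*

*(a) Exactly one cell $E_j$ has excess $1$. Agent $i$ acts throughout as an honest member of $S_j$ would, or throughout as an honest member of $R_j$ would. At the end, that part has excess $1$ and all other parts have excess $0$.*

*(b) All cells have excess $0$. Agent $i$ is absent from every query, except that it may join $Q(-\mathbf 1)$, in which case the next answer is invalid. At the end, all parts have excess $0$.*

*Proof.* Valid answers correspond to counts below $\alpha$, so they are exact. Let $\varepsilon_j$ be the excess of $E_j$, and let $y(\sigma)\in\{0,1\}$ indicate whether $i$ takes part in $Q(\sigma)$.

The first query forces $\sum_j\varepsilon_j\le1$. The next two partition $\bigcup_jE_j$, so they force $y(-\mathbf 1)+y(\mathbf 1)=\sum_j\varepsilon_j$. Every set $X$ satisfies
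$$|X\cap Q(\sigma)|+|X\cap Q(\mathbf 1)|\equiv\sum_{\sigma_j=-1}|X\cap E_j|\pmod 2 .$$
Subtracting this identity for $K-i$ from the identity for a compatible set gives
$$y(\sigma)+y(\mathbf 1)\equiv\sum_{\sigma_j=-1}\varepsilon_j\pmod 2 .$$
These relations give the stated behavior.

The answers are therefore those of the vector $(|S_j\cap(K-i)|)_j$, increased by one in coordinate $j$ if $i$ imitates a member of $S_j$. This vector has sum at most $w$. By injectivity, it is the recorded vector. $\square$

### 5.2 The first two phases

**Lemma 7.** *On a valid history, nobody is first revealed in Phase 2. If some cell has count $c$ at the end of Phase 2, then the first two phases take at most $\tau(m-c+1)$ rounds.*

*Proof.* Each child of a non-dense cell has more members than the count of that cell. Its members are interchangeable throughout the weighing, so none of them is revealed.

Put $z=m-c+1$. By Lemma 2, Phase 1 takes $O(1+(m/L)\log(2n/m))$ rounds. If $z\ge L$, then $m\le2z$ and this is $O(B(z))$. Otherwise $m<2L$, and it is $O(B(1))=O(B(z))$.

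At depth $d$ of Phase 2, the cell weighed alone costs $O(1)$ rounds. The other cells split at that depth have total count at most $m-c$. Indeed, either the largest count among the split cells is at least $c$, or they are all disjoint from the final cell of count $c$. So there are at most $r_d=\min\{2^d,z\}$ other cells.

Let $\mu=\min\{\alpha,z\}$. Only the last batch can have fewer than $\sqrt\mu$ cells, and then it costs $O(\sqrt z)$ rounds. By Lemma 4 and concavity of the logarithm, the batches with at least $\sqrt\mu$ cells together cost
$$O\big(r_d\log(4z/r_d)/\log(1+\mu)\big).$$
The sum over $d$ is $O(B(z)+\sqrt z\log 2n)$. This is $O(B(z))$, because $\log 2n\le(1+\log z)\log(2n/z)$. Choose $C$ accordingly. $\square$

Call a node *recorded* if it was queried in Phase 1 or created in Phase 2. Its recorded count is the total count of the cells inside it.

**Lemma 8.** *Suppose that the deviating history is valid after Phase 2 and does not exclude $i$. Let $E$, of count $c$, be the cell of $i$ in the honest run. Let $E'$, of count $c'$, be its cell in the deviating run. Then the deviating run has the following properties.*

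*(i) Every recorded node has nonnegative excess, and has excess at most $1$ if its recorded count is below $\alpha$. A node containing $i$ whose recorded count is at least $\alpha$ has true count at least $\alpha$.*

*(ii) $E'\subseteq E$, the recorded count of $E$ is $c$ or $c-1$, and $m-c'\ge k-c$.*

*(iii) Every honest cell other than $E$ lies inside a cell other than $E'$. The count of that cell is at least the total count of the honest cells inside it.*

*Proof.* (i) Terminal nodes of Phase 1 have excess $0$ or $1$, and Lemma 6 passes this property to the nodes of Phase 2. Excess is additive, so it is nonnegative on all recorded nodes. For a node queried in Phase 1, validity means that its answer agrees with its recorded count. The remaining claims follow, since $i$ adds at most one participant to those from $K-i$.

(ii) By (i), the recorded count of $E'$ is at most its true count. So $E'$ is also dense for the true counts, which gives $E'\subseteq E$. Thus $E$ is a recorded node, and its excess is $0$ or $1$. The cells outside $E$ have total count at least $k-c$.

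(iii) Another honest cell $F$ avoids $i$. If $F$ is a recorded node, its count has not decreased, so it is dense and is a cell. Otherwise $F$ lies inside a node where splitting stopped. That node has positive count, so it is a cell. In both cases the cell differs from $E'$, since $E'\subseteq E$. The claim about counts follows from (i). $\square$

### 5.3 Procedure `Resolve`

**Lemma 9.** `Resolve` *determines the active members of its job in at most $aW/L+G-1$ rounds. If the job's recorded counts are true, none of its active members can be revealed earlier by deviating, with time measured from the start of the procedure.*

*Proof.* **Time.** The cells have total size at most $4W$. By Lemma 4, peeling $r$ cells costs $O(r/\log(r+1))=O(r/L+H)$ rounds. Step 1 has at most $L$ weighings, and task $\pi$ probes at most $n_\pi/L+1$ rows. So for large $b$, Step 1 and every task finish with at least one round to spare.

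There are at most $L^24^L\le L^2\alpha^{1/50}$ tasks, and $\sum_\pi n_\pi\le4W$. The total time is therefore at most $5bW/L+O(L^2H\alpha^{1/50})\le aW/L+G-1$. A cell of size $s$ is determined after $s-1$ peelings.

**Incentives.** Deviating in an idle round invalidates the history. Now take a weighing or a probe whose cells have true counts and do not contain $i$. A deviation there cannot reveal $i$, and it makes the history invalid by the end of the operation. For a weighing this follows from Lemma 6(b). For a probe, the two counts would exceed the known total. We may ignore all these deviations.

Consider the first deviation, made while $i$ is not yet revealed, and let $F$ be the current cell of $i$. In Step 1, Lemma 6(a) leaves two cases.

*Case 1: in Step 1, $i$ is the first member of $F$ and imitates a member of the rest.* Let $j$ be a hole of $F$. Within the job, $K-i+j$ stays compatible throughout the weighing. Afterwards $i$ is excluded.

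*Case 2: in Step 1, $i$ is in the rest of $F$ and imitates the first member $j$.* In this step the rest of a cell always contains a recorded hole, so no member of the rest is revealed. If $j$ is active, a valid history would record count $2$ for $\{j\}$, which is impossible. So $j$ is a hole, the job's records become those of $K-i+j$, and all its remaining cells have excess $0$.

Lemma 6(b) applies to the later weighings of Step 1. While $i$ is absent, $K-i+j$ stays compatible. If $i$ joins $Q(-\mathbf 1)$, the answer shows that some first member is a hole. Any particular first member could be that hole, so $i$ is not revealed, and the next answer is invalid. Thus $i$ is not revealed in Step 1.

Unless it is excluded, $i$ ends Step 1 as the only recorded hole of $F$, so all true holes of $F$ have been peeled. The honest run stops peeling $F$ while one true hole remains. It therefore stops at a larger size $s$, with $i$ still in the cell. All other cells end Step 1 identically in the two runs.

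The honest run reveals $i$ by the end of the tasks whose first entry is at least $s$. By (5), the total duration of these tasks in the deviating run is smaller only by $bs/L<b$. The deviator's row is first queried in a later task, after $H>b$ idle rounds. So $i$ does not gain.

In Step 2, the first deviation must occur at the first query of a probe. Indeed, that query determines the second answer of the probe. The probes in turn determine the answer to $Q(-\mathbf 1)$ in the row's next weighing, and Lemma 6(a) then determines all actions of $i$ in that weighing. This leaves two more cases.

*Case 3: in Step 2, $i$ is the first member of $F$ and leaves the first query of the probe.* By the preceding argument, it must imitate a member of the rest until its row has been peeled. As in Case 1, it is not revealed during this time and is then excluded.

*Case 4: in Step 2, $i$ is in the rest of $F$ and joins the first query of the probe.* Its row receives the label $(\pi,e-1)$ instead of $(\pi,e)$. Not all first members are recorded as holes. So the first member of $F$ may be active and $i$ may be the hole, and the probe does not reveal $i$.

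The honest run reveals $i$ by the end of task $(\pi,e)$ and its extensions. All other rows receive the same labels in both runs. The deviator's row is missing from fewer than $L$ of those tasks, and shortens each by at most $b$. It is next queried in the later task $(\pi,e-1)$, after $H>bL$ idle rounds. Again $i$ does not gain. $\square$

### 5.4 The timetable

*Proof of Theorem 3.1.* **Feasibility and time.** By Lemma 7, the first two phases end before any query of Phase 3 is due.

Let $m<A$. The first two terms of (3) are nondecreasing along the order of the cells, so different cells receive disjoint sets of rounds. The algorithm ends by round $C'\tau(m)+8L+4m$. This is $O(B(m))$, because $L=O(B(1))$, and $m\le\sqrt n$ implies $m\le B(m)$.

Let $m\ge A$, and let $N$ be the number of districts. Lemma 2 gives $G(N+1)=O(\alpha^{-1/4}m\log(2n/m))$. For $c<L$ we have $m-c+1\ge m/2$, so $\tau(m-c+1)/L=\Omega(m\log(2n/m)/\log^2\alpha)$. Since $\alpha$ is large,
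$$\tau(m-c+1)/L\ \ge\ GN+a. \tag{7}$$
By Lemma 9, jobs with the same $c$ do not overlap. Passing from $c$ to $c-1$ increases the first term of (4) by at least the left side of (7), so jobs with different $c$ do not overlap either. The algorithm ends by round $2\tau(m)+am/L+GN=O(B(m))$.

This last bound does not depend on $C'$, and $B(A)=O(B(A-L))$. Choose $C'$ so that every honest run with $k=A$ ends by round $C'\tau(A-L)$. Since $m=k$ in honest runs, the algorithm is correct and has the stated revealing time.

**Equilibrium.** Lemma 5 covers a deviator revealed in Phase 1, and nobody is first revealed in Phase 2. So suppose that $i$ is first revealed in Phase 3. This can happen only while its own cell or job is being served. We use the notation of Lemma 8.

*Case A: $m<A\le k$.* Since $m\ge k-1$, we have $k=A$. By (3), the deviator is revealed after round $C'\tau(A-L)$, when the honest run has already ended.

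*Case B: $k<A$.* Lemma 8(i), applied at the root, gives $m\le k$, so both runs use (3). We have $c'\le c$ and $m-c'\ge k-c$. By Lemma 8(iii), every honest cell preceding $E$ lies inside a cell preceding $E'$. Hence each term of (3) for $E'$ is at least the corresponding honest term for $E$.

If $E'\ne E$, then $E$ is dense with count $c$ but not with count $c-1$. So $c$ is a power of two and $c'<c$. The second term of (3) then grows by at least $4c>|E|$, and $E'$ is served after the honest run has finished $E$.

If $E'=E$, the same singletons are queried in the same order, starting no earlier. The honest run reveals $i$ at its own turn at the latest. Before its turn, $i$ is revealed only if $c'$ minus the number of positive answers equals the number of members not yet queried. We have $c'\le c$, and $i$ can only add positive answers. So all those members are truly active, and the honest run has revealed $i$ by the same point in the cell.

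*Case C: $k,m\ge A$ and the recorded count of $E$ is $c-1$.* Let $M$ be the total count of the honest cells of count at least $c$, and let $N$ be the number of honest districts. The honest run reveals $i$ by round
$$\Big(2-\frac cL\Big)\tau(k-c+1)+\frac{aM}L+GN .$$
Here $c'\le c-1$. By Lemma 8(ii) and (iii), the deviator's job starts after time
$$\Big(2-\frac{c-1}L\Big)\tau(k-c+1)+\frac{a(M-c)}L .$$
Since $c<L$, inequality (7) for the honest run shows that the second quantity is at least the first.

*Case D: $k,m\ge A$ and the recorded count of $E$ is $c$.* Now $E'=E$, and $E$ has excess $1$. By Lemma 8(i), every ancestor of $E$ either has its true count recorded, or has both counts at least $\alpha$. So $i$ lies in the same district $D$ in both runs. The whole excess of $D$ lies in $E$, so all cells and counts inside $D$ are the honest ones. In particular, the job $(c,D)$ is unchanged and has true counts.

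No term of (4) has decreased. For the first two terms this follows from Lemma 8(ii) and (iii). For the third, take an honest district to the left of $D$. Its parent still has recorded count at least $A$, and its own recorded count is positive. It therefore contains a district of the deviating run.

Thus the job starts no earlier than in the honest run, and by Lemma 9 the deviator gains nothing inside it. $\square$

## 6 Discussion and further directions

For $k\le n/2$, ex post incentives cost only a constant factor under binary, capped and quantitative feedback, and knowledge of $k$ is not needed. We have counted rounds only. The constants in Theorem 3.1 are large, and the matrices of Lemma 4 come from the probabilistic method.

Theorem 3.1 uses only the initial range of counts on which the feedback is exact. It does not apply to threshold tests with $g(0)=g(1)$, and it need not be tight for feedback with many widely spaced thresholds. Whether every monotone feedback has constant price of stability remains open.

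We proved resistance to coalitions only for binary feedback. The parity argument of Lemma 6 does not extend to two deviators, and we do not know whether the logarithmic saving of coin weighing survives collusion.
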